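# The Exact Minimax Risk of the Matrix Logarithm with An Application to Change Points in Functional Brain Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-log models describe functional brain connectivity through the logarithm of a covariance matrix $\Sigma$. This matrix has to be estimated from a window of $w$ scans of $m$ regions, and we determine exactly what that costs. For Gaussian scans and any symmetric $B\neq0$ with eigenvalues $|b_1|\ge\dots\ge|b_m|$, the minimax mean squared error for $\operatorname{tr}(B\log\Sigma)$ equals $\sum_j b_j^2\,\psi'\{(w-m+j)/2\}$ if $w\ge m$, where $\psi'$ is the trigamma function. It is infinite if $w<m$. One estimator attains this risk for all $B$ at once, and its errors are subexponential uniformly in $\Sigma$. We then find the sharp boundary, including its constant, for detecting a change in the matrix-log mean model from windowed data. Windowing replaces the noise variance $\sigma^2$ of that model by $\sigma^2+\psi'\{(w-m+1)/2\}$. If the windows are shorter than the number of regions, no test beats guessing in the worst case, however large the change and however long the series.

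**Keywords**: change point, functional connectivity, matrix logarithm, minimax risk, Wishart distribution.

## 1 Introduction

Functional connectivity among $m$ brain regions is commonly summarized by a covariance matrix, and its dynamics by a sequence of such matrices. The matrix logarithm carries this sequence into a Euclidean space, where means, contrasts and scan statistics are available. Lin, Kong and Sun (2019) built a matrix-log mean model on this idea. They proved that a local scan recovers all change points once $\delta^2L$ exceeds a multiple of $\sigma^2(m^2+\log n)$. Here $\delta$ is the smallest jump, $L$ the smallest spacing, $\sigma$ the noise level and $n$ the length of the sequence.

That theory treats the covariance matrices as observed. In practice each one is computed from a window of $w$ scans, and $w$ is often comparable to $m$. The logarithm of a sample covariance matrix then has a bias that depends on the unknown matrix, and averaging over windows does not remove it. Two questions therefore underlie the whole approach. How accurately does a window determine the matrix logarithm? How long must the windows be for changes to be detectable?

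We answer both for Gaussian data. For $w\ge m$ independent $N(0,\Sigma)$ vectors and every symmetric $B$, we prove that

$$
\inf_T\ \sup_\Sigma\ E\{T-\operatorname{tr}(B\log\Sigma)\}^2=\sum_{j=1}^m b_j^2\,\psi'\Big(\frac{w-m+j}{2}\Big),\tag{1}
$$

where $|b_1|\ge\dots\ge|b_m|$ are the eigenvalues of $B$. This is a finite-sample identity, with no restriction on the spectrum of $\Sigma$. The main step represents the error of an unbiased estimator of $\log\Sigma$ as a transform of one scalar variable, the log-determinant of a standard Wishart matrix.

From (1) and an accompanying tail bound we obtain the detection boundary

$$
\delta^2L=4\Big\{\sigma^2+\psi'\Big(\frac{w-m+1}{2}\Big)\Big\}\log\frac nL\tag{2}
$$

for the matrix-log mean model observed through windows. A local scan attains it, even when the connectivity fluctuations are serially dependent. For $w<m$ the boundary is infinite.

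### 1.1 Related Literature

Modeling covariance matrices through their logarithms goes back to Leonard and Hsu (1992) and Chiu, Leonard and Tsui (1996). The case $B=I$ of (1) concerns the log-determinant, whose best unbiased estimator is due to Ahmed and Gokhale (1989). Cai, Liang and Zhou (2015) bounded its minimax risk below by $2m/w$ and above by about $-2\log(1-m/w)$. In this case the exact value also follows from classical invariance theory (Kiefer, 1957), since the log-determinant is equivariant under triangular transformations. For $B$ not proportional to $I$, this equivariance fails.

The closest work for general $B$ is Koltchinskii (2021). He constructed asymptotically efficient estimators of $\operatorname{tr}\{Bf(\Sigma)\}$ when $m\le w^\alpha$ for some $\alpha<1$, the spectrum of $\Sigma$ is bounded away from zero and infinity, and $B$ has bounded nuclear norm. His Remark 4 leaves the case of unbounded nuclear norm open. Pereira, Mestre and Gregoratti (2024) estimated matrix functions and log-Euclidean distances consistently when $m$ and $w$ grow proportionally, again for bounded spectra. For the logarithm, (1) needs none of these conditions.

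Work on covariance change points, such as Avanesov and Buzun (2016) and Moen (2024), takes the covariance to be constant between changes, so that windows can be pooled. We show that arbitrarily small fluctuations between windows alter the minimax problem. The local scan is from Niu and Zhang (2012). Sharp scan constants for directly observed Gaussian signals appear in Dümbgen and Spokoiny (2001), whose truncated likelihood ratio argument we use.

Several other ideas are borrowed. Takemura and Sheena (2005) studied Wishart matrices with widely separated eigenvalues. Diffuse priors on triangular factors are reviewed by Maruyama and Strawderman (2018), and completeness was used to bound information in mixtures by Tierney and Lambert (1984). Our upper bounds adapt the semigroup duality method for Riesz transforms (Bakry, 1987) and the entropy method (Bobkov and Götze, 1999).

## 2 Geometric Interpretation

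Let $\mathrm{Sym}(m)$ be the space of symmetric matrices, of dimension $d=m(m+1)/2$, with Frobenius norm $\|\cdot\|_F$. The log-Euclidean distance between positive definite matrices is $\|\log\Sigma-\log\Sigma'\|_F$ (Arsigny et al., 2007). The functionals $\operatorname{tr}(B\log\Sigma)$ are the linear coordinates of this geometry. Write

$$
k_j=\max(w-m+j,\,0),\qquad k=k_1 .
$$

Recall that $\log\chi^2_k$ has mean $\psi(k/2)+\log2$ and variance $\psi'(k/2)$.

Formula (1) reflects the behavior of the geometry far from the identity. Let $H_\epsilon=\operatorname{diag}(\epsilon^{m-1},\dots,\epsilon,1)$.

**Lemma 1.** *Write a positive definite matrix as $\Omega=U\Delta U^{\mathsf T}$, with $U$ unit upper triangular and $\Delta$ diagonal. As $\epsilon\to0$,*

$$
\log(H_\epsilon\Omega H_\epsilon)-2\log H_\epsilon\to\log\Delta ,
$$

*uniformly over compact sets of positive definite $\Omega$.*

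The entry $\Delta_{jj}$ is the residual variance of region $j$ given regions $j+1,\dots,m$. In this limit the logarithm keeps the residual variances and forgets the regression coefficients. Those coefficients still use up degrees of freedom, leaving $k_j$ for region $j$. The content of (1) is that no covariance matrix is harder than this limit.

The lemma also shows why the plug-in estimator fails. Let $w\ge m\ge2$, let $S$ be the sample covariance matrix, and take $\Sigma=H_\epsilon^2$. Then $\log S-\log\Sigma$ converges in law to $\operatorname{diag}\{\log(\chi^2_{k_j}/w)\}$. Consecutive values of $\psi(k_j/2)$ differ by at least $1/w$. Let $B$ be the diagonal matrix of these values, centered and scaled so that $\operatorname{tr}B=0$ and $\|B\|_F=1$. By Fatou's lemma, the worst-case risk of $\operatorname{tr}(B\log S)$ is at least

$$
m(m^2-1)/(12w^2).\tag{3}
$$

Adding a multiple of $I$ to $\log S$ does not change this.

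## 3 Methodology

### 3.1 A Windowed Matrix-log Mean Model

The connectivity matrices $\Sigma_1,\dots,\Sigma_n$ follow the model of Lin, Kong and Sun (2019),

$$
\log\Sigma_i=\log\mu_i+e_i,\qquad e_i=\log'_{\mu_i}\varepsilon_i,\tag{4}
$$

where $\log'_\mu$ is the differential of the logarithm at $\mu$. We assume only that the errors are jointly subgaussian:

$$
E\exp\Big\{\sum_i\operatorname{tr}(B_ie_i)\Big\}\le\exp\Big(\frac{\sigma^2}2\sum_i\|B_i\|_F^2\Big)\quad\text{for all }B_1,\dots,B_n\in\mathrm{Sym}(m).\tag{5}
$$

This includes their independent subgaussian errors. It also includes stationary Gaussian errors with bounded spectral density.

The $\Sigma_i$ are latent. Given all of them, we observe independent $m\times w$ matrices $X^{(1)},\dots,X^{(n)}$, where the columns of $X^{(i)}$ are independent $N(0,\Sigma_i)$ vectors. The change points $\tau_1<\dots<\tau_J$ are the indices $\tau$ with $\mu_\tau\neq\mu_{\tau+1}$.

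### 3.2 The Estimator and Computational Details

Consider one window $X$ with covariance $\Sigma$ and $w\ge m$, and put $S=XX^{\mathsf T}/w$. We start from

$$
\log\Sigma=\int_0^\infty\Big(A_t-\frac I{1+t}\Big)\frac{dt}t,\qquad A_t=\Sigma(\Sigma+tI)^{-1}.
$$

If $Z$ is an independent standard Gaussian $m\times w$ matrix, then $Y_t=X+\sqrt t\,Z$ is a window with covariance $\Sigma+tI$. Let $\ell(Y)=\log\det(YY^{\mathsf T})$, and define

$$
\phi_t(X)=E\{\ell(Y_t)\mid X\},\qquad \hat A_t=\tfrac12\nabla\phi_t(X)X^{\mathsf T},\qquad
\hat\Lambda=\int_0^\infty\Big(\hat A_t-\frac I{1+t}\Big)\frac{dt}t .\tag{6}
$$

**Proposition 1.** *The integral in (6) converges whenever $X$ has rank $m$. The matrices $\hat A_t$ and $\hat\Lambda$ are symmetric, orthogonally equivariant functions of $S$. They satisfy $E\hat A_t=A_t$ and $E\hat\Lambda=\log\Sigma$.*

Since $S$ is complete and sufficient, $\hat\Lambda$ is the minimum variance unbiased estimator. For $w\ge m+2$, completeness and the formula for the inverse Wishart mean give

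$$
\hat\Lambda=\int_0^\infty\Big[\frac I{1+t}-(w-m-1)\,E\{(Y_tY_t^{\mathsf T})^{-1}\mid X\}\Big]dt .
$$

This can be approximated by quadrature in $t$ and simulation of $Z$. The construction is an elementary Rao–Blackwellization, and adding noise to remove bias is familiar from Cook and Stefanski (1994). The work lies in computing the risk.

### 3.3 A Local Scan Procedure

Let $\hat\Lambda_i$ be the estimator from window $i$. For $h\le x\le n-h$, put

$$
G(x,h)=\frac1h\sum_{i=x-h+1}^{x}\hat\Lambda_i-\frac1h\sum_{i=x+1}^{x+h}\hat\Lambda_i .
$$

Given a threshold $\rho$, list the points $x$ with $\|G(x,h)\|_F^2\ge\rho$ in increasing order. Start a new group whenever consecutive points are more than $2h$ apart. Let $\hat J$ be the number of groups, and let $\hat\tau_j$ maximize $\|G(\cdot,h)\|_F$ over the $j$th group.

## 4 Finite-Sample and Asymptotic Theory

Throughout, $C$ and $c$ denote positive absolute constants. Proofs are in the appendix. Our main theorem concerns a single window.

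**Theorem 1.** *Let $B\in\mathrm{Sym}(m)$ be nonzero, with eigenvalues $|b_1|\ge\dots\ge|b_m|$. If $w\ge m$, then*

$$
\inf_T\sup_\Sigma E\{T-\operatorname{tr}(B\log\Sigma)\}^2=\sup_\Sigma\operatorname{Var}\{\operatorname{tr}(B\hat\Lambda)\}=\sum_{j=1}^m b_j^2\,\psi'(k_j/2).
$$

*The infimum is over all estimators and the suprema are over all positive definite matrices. If $w<m$, the minimax risk is infinite.*

The same proof shows that the sampling error has, to first order, the heterogeneous form in (4).

**Corollary 1.** *Let $w\ge m$, and write $\hat\Lambda=\log\Sigma+\log'_\Sigma(S-\Sigma)+\mathrm{Rem}$. Then, for all $\Sigma$ and $B$,*

$$
E\{\operatorname{tr}(B\,\mathrm{Rem})\}^2\le\sum_j b_j^2\{\psi'(k_j/2)-2/w\}.
$$

When $m=o(w)$, the right side is $o(\|B\|_F^2/w)$. In that case $\operatorname{tr}(B\hat\Lambda)$ attains the Cramér–Rao bound up to this error, uniformly in $\Sigma$ and $B$.

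**Theorem 2.** *Let $w\ge m$. For all $\Sigma$, all $B\in\mathrm{Sym}(m)$ and all $x>0$,*

$$
\Pr\Big[\operatorname{tr}\{B(\hat\Lambda-\log\Sigma)\}>C\|B\|_F\Big(\sqrt{\frac xk}+\frac xk\Big)\Big]\le e^{-x}.
$$

Thus every coordinate of $\hat\Lambda$ obeys the tail bound of a single centered $\log\chi^2_k$ variable, up to an absolute constant.

We now return to the model of Section 3.1. For $w\ge m$, define the effective noise variance

$$
v=\sigma^2+\psi'(k/2).
$$

**Assumption 1.** Every segment has length at least $L\ge4$, every jump satisfies $\|\log\mu_{\tau_j+1}-\log\mu_{\tau_j}\|_F\ge\delta$, and

$$
\min(\delta,\delta^2)\,L\ge C_0\,v\,(d+\log n)
$$

for a sufficiently large absolute constant $C_0$.

**Theorem 3.** *Let $w\ge m$, and suppose that Assumption 1 holds. Take $h=\lfloor L/4\rfloor$ and $\rho=\delta^2/4$. With probability at least $1-1/n$, we have $\hat J=J$ and $|\hat\tau_j-\tau_j|<h$ for every $j$.*

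The next theorem shows that $v$ is exactly the right noise level. Let $\mathcal H_0$ consist of all laws in the model with constant $\mu_i$. Let $\mathcal H_1$ consist of those for which, for some $\tau\in[L,n-L]$, the mean is constant on $(\tau-L,\tau]$ and on $(\tau,\tau+L]$ and jumps by at least $\delta$ at $\tau$. Define the minimax testing error

$$
\mathcal R_n=\inf_{T}\Big\{\sup_{\mathcal H_0}\Pr(T=1)+\sup_{\mathcal H_1}\Pr(T=0)\Big\}.
$$

**Theorem 4.** *Fix $m$, $w$ and $\sigma>0$.*

*(i) Suppose that $w\ge m$, $n/L\to\infty$ and $L/\log(n/L)\to\infty$. Then*

$$
\mathcal R_n\to0\ \text{ if }\ \liminf\frac{\delta^2L}{4v\log(n/L)}>1,\qquad
\mathcal R_n\to1\ \text{ if }\ \limsup\frac{\delta^2L}{4v\log(n/L)}<1 .
$$

*The first limit is attained by thresholding the scan statistic.*

*(ii) If $w<m$, then $\mathcal R_n=1$ for all $\delta$, $L$ and $n\ge2L$.*

*Both lower bounds remain true when the $\Sigma_i$ are required to be independent.*

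**Remark 1.** If $\sigma=0$, then $L$ windows can be pooled. By Theorem 1, the minimax risk for the hardest unit coordinate is then $\psi'\{(Lw-m+1)/2\}\sim2/(Lw)$, and even $w=1$ suffices. In contrast, $v$ tends to $\psi'(k/2)>2/w$ as $\sigma\downarrow0$, and part (ii) holds for every $\sigma>0$. The problem is discontinuous at $\sigma=0$.

**Remark 2.** The proof of (ii) uses ill-conditioned matrices, but for $w<m$ the mean is not identifiable even near $I$. Let $\partial$ be the matrix of derivatives $\frac12(1+I_{ij})\,\partial/\partial\Sigma_{ij}$. A window has characteristic function $\exp\{-\operatorname{tr}(\Sigma TT^{\mathsf T})/2\}$, which $\det(\partial)$ annihilates because $TT^{\mathsf T}$ is singular. On the other hand, Gårding (1948) proved that

$$
\det(\partial)(\det\Sigma)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{m-1}2\big)(\det\Sigma)^{s-1}.
$$

Differentiating at $s=0$ gives $\det(\partial)\log\det\Sigma>0$. Take a smooth density $p$ supported near $I$, and a smooth bump $f\ge0$ supported where $p>0$. For small $\epsilon$, integration by parts shows that the densities $p$ and $p+\epsilon\det(\partial)f$ give the same law to the window but different values to $E\operatorname{tr}\log\Sigma$.

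## 5 Implications for the Human Connectome Project

Lin, Kong and Sun (2019) used windows of 100 scans and eight regions from an atlas of 68. The table evaluates our formulas at $w=100$, treating the scans as independent. It reports theoretical values and is not a reanalysis of their data.

| Number of regions $m$ | 8 | 68 | 100 | more than 100 |
|---|---|---|---|---|
| Largest minimax risk over $\lVert B\rVert_F=1$ | 0.022 | 0.062 | 4.93 | $\infty$ |
| Lower bound (3) for the plug-in estimator | 0.004 | 2.62 | 8.33 | undefined |

With eight regions, the minimax risk is close to the classical value $2/w=0.02$. Using the whole atlas raises it by a factor of about three. The worst-case risk of the plug-in estimator is then more than forty times the optimum.

## 6 Discussion

We have computed the minimax risk of every linear functional of the matrix logarithm, and shown that it determines the detection boundary in the windowed matrix-log mean model. For a known reference matrix $M$, applying Theorems 1 and 2 to $M^{-1/2}X$ gives the same conclusions for the affine-invariant tangent coordinates $\log(M^{-1/2}\Sigma M^{-1/2})$.

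The results assume disjoint windows and conditionally independent Gaussian scans. A known temporal correlation common to all regions can be removed by whitening, but an unknown one is not covered. The least favorable matrices have widely separated eigenvalues, so a known bound on the condition number can lower the minimax risk. Theorems 1–3 hold in every dimension, whereas the sharp constant in (2) is proved for fixed $m$ and $w$.

# Appendix

## S.1 Preliminary

Let $\xi$ be a standard Gaussian $m\times w$ matrix with rows $\xi_1,\dots,\xi_m$, and let $\nabla_i$ denote the gradient in row $i$. For scalar or vector functions of $\xi$, write $\langle f,g\rangle=E(f\cdot g)$ and $\|f\|^2=\langle f,f\rangle$.

For $w\ge m$, the Bartlett decomposition states that

$$
\ell(\xi)=\sum_{j=1}^m\log\chi_j,\tag{S.1}
$$

where $\chi_j$ is the squared distance from $\xi_j$ to the span of $\xi_{j+1},\dots,\xi_m$. The variable $\chi_j$ is independent of those rows and has the $\chi^2_{k_j}$ law.

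Fix $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. For $t>0$, put

$$
r_i=\Big(\frac{\lambda_i}{\lambda_i+t}\Big)^{1/4},\qquad R=\operatorname{diag}(r_i),\qquad z_i=1-r_i^2 .
$$

Each $z_i$ increases from $0$ to $1$, with derivative $z_i'=r_i^2/\{2(\lambda_i+t)\}$. Define the Mehler operator and its scaled gradients by

$$
\Gamma_tg(\xi)=E\{g(R\xi+(I-R^2)^{1/2}Z)\mid\xi\},\qquad D_ig=\frac{\nabla_i\Gamma_tg}{\sqrt{2(\lambda_i+t)}} .
$$

We suppress the dependence of $r_i$, $z_i$ and $D_i$ on $t$. The operator $\Gamma_t$ is self-adjoint, contracts every $L^p$, and satisfies $\nabla_i\Gamma_t=r_i\Gamma_t\nabla_i$.

Every $g\in L^2$ has an orthogonal Hermite expansion $g=\sum_\nu g_\nu$, where $g_\nu$ has degree $\nu_i$ in row $i$. With $r^\nu=\prod_ir_i^{\nu_i}$, we have

$$
\Gamma_tg=\sum_\nu r^\nu g_\nu,\qquad \|\nabla_i\Gamma_tg\|^2=\sum_\nu\nu_ir^{2\nu}\|g_\nu\|^2 .
$$

In particular, all derivatives of $\Gamma_tg$ lie in $L^2$, locally uniformly in $t>0$.

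**Lemma S.1.** *(a) For each $\nu\ne0$ there is a probability vector $\pi(\nu)$, supported on $\{i:\nu_i>0\}$, such that for all $g\in L^2$,*

$$
\int_0^\infty\|D_ig\|^2dt=\sum_{\nu\ne0}\pi_i(\nu)\|g_\nu\|^2 .
$$

*In particular, $\int_0^\infty\sum_i\|D_ig\|^2dt=\operatorname{Var}g$.*

*(b) If $0\le g\le e^x$ and $Eg=1$, then*

$$
\int_0^\infty\sum_iE\frac{|D_ig|^2}{\Gamma_tg}\,dt\le2x .
$$

*Proof.* For (a), take $\pi_i(\nu)=\int_0^\infty\nu_ir^{2\nu}/\{2(\lambda_i+t)\}\,dt$. The integrands sum over $i$ to $-\frac d{dt}r^{2\nu}$, so $\sum_i\pi_i(\nu)=1$.

For (b), first assume that $g$ is bounded away from zero. The Hermite expansion gives

$$
\partial_t\Gamma_tg=-\sum_i\frac{(\xi_i-\nabla_i)\cdot\nabla_i\Gamma_tg}{4(\lambda_i+t)} .
$$

Gaussian integration by parts then yields de Bruijn's identity,

$$
\frac d{dt}E(\Gamma_tg\log\Gamma_tg)=-\frac12\sum_iE\frac{|D_ig|^2}{\Gamma_tg}.
$$

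The entropy $E(\Gamma_tg\log\Gamma_tg)$ lies in $[0,x]$, which proves the claim. In general, apply this to $(g+\epsilon)/(1+\epsilon)$ and use Fatou's lemma. ∎

## S.2 Proofs

### Proof of Lemma 1

We have $H_\epsilon\Omega H_\epsilon=U_\epsilon\Delta_\epsilon U_\epsilon^{\mathsf T}$, where $\Delta_\epsilon=H_\epsilon^2\Delta$ and $U_\epsilon=H_\epsilon UH_\epsilon^{-1}=I+O(\epsilon)$. By Gram–Schmidt, $U_\epsilon=QT$ with $Q$ orthogonal and $T$ lower triangular, both equal to $I+O(\epsilon)$.

For small $\epsilon$ the diagonal of $\Delta_\epsilon$ is increasing, so $\Delta_\epsilon^{-1/2}T\Delta_\epsilon^{1/2}=I+O(\epsilon)$. Hence $T\Delta_\epsilon T^{\mathsf T}$ lies between $\{1-O(\epsilon)\}\Delta_\epsilon$ and $\{1+O(\epsilon)\}\Delta_\epsilon$ in the positive definite order. Operator monotonicity of the logarithm gives

$$
\log(T\Delta_\epsilon T^{\mathsf T})=\log\Delta_\epsilon+O(\epsilon).
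$$

Conjugation by $Q$ changes this by $O(\epsilon|\log\epsilon|)$. All bounds are uniform on compact sets. ∎

### Proof of Proposition 1 and of the upper bound in Theorem 1

*Step 1: the estimator is well defined.* The function $\ell$ is locally integrable and tempered, so $\phi_t$ is smooth. Differentiating $\ell(MY)=\ell(Y)+2\log|\det M|$ at $M=I$ gives $Y_j\cdot\nabla_i\ell=2I_{ij}$ in the sense of distributions, where $Y_j$ is row $j$ of $Y$. Test this against the Gaussian kernel $p_t(Y-X)$, which satisfies $Y_jp_t=(X_j+t\nabla_{X_j})p_t$. We obtain

$$
(\hat A_t)_{ij}=\tfrac12X_j\cdot\nabla_i\phi_t=I_{ij}-\tfrac t2\,\nabla_j\cdot\nabla_i\phi_t .\tag{S.2}
$$

In particular, $\hat A_t$ is symmetric.

Since $\ell$ is smooth near a full-rank $X$, (S.2) gives $\hat A_t=I+O(t)$ as $t\to0$. Since $\phi_t(X)=m\log t+\phi_1(X/\sqrt t)$ and $\phi_1$ is even, $\hat A_t=O(1/t)$ as $t\to\infty$. Hence (6) converges.

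The function $\phi_t$ is invariant under left and right orthogonal multiplication. This gives equivariance, and shows that the estimators depend only on $S$. We may therefore assume that $\Sigma$ is diagonal and $X=\Sigma^{1/2}\xi$.

*Step 2: a covariance identity.* Define

$$
\tilde B_{ij}=\frac{2r_ir_j}{r_i^2+r_j^2}B_{ij},\qquad W_j=\sum_i\tilde B_{ij}D_i\ell ,
$$

and note that $|\tilde B_{ij}|\le|B_{ij}|$. We claim that, for all $g\in L^2$,

$$
t^{-1}E\big[g\operatorname{tr}\{B(\hat A_t-A_t)\}\big]=\sum_j\langle W_j,D_jg\rangle .\tag{S.3}
$$

Since $X+\sqrt tZ=(\Sigma+tI)^{1/2}\{R^2\xi+(I-R^4)^{1/2}Z\}$, we have

$$
\phi_t(X)=\log\det(\Sigma+tI)+f(\xi),\qquad f=\Gamma_t^2\ell .
$$

In terms of $f$, the two equalities in (S.2) become

$$
\xi_j\cdot\nabla_if=2\sqrt{\lambda_i/\lambda_j}\,(\hat A_t)_{ij},\qquad
\nabla_j\cdot\nabla_if=2\sqrt{\lambda_i\lambda_j}\;t^{-1}(I-\hat A_t)_{ij}.
$$

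Subtract them, and use $\sqrt{\lambda_i/\lambda_j}\,(\lambda_j+t)=(r_i/r_j)^2\sqrt{(\lambda_i+t)(\lambda_j+t)}$. This gives

$$
(\xi_j-\nabla_j)\cdot\nabla_if=2\,\frac{r_i^2}{r_j^2}\sqrt{(\lambda_i+t)(\lambda_j+t)}\ \frac{(\hat A_t-A_t)_{ij}}t .
$$

For polynomial $g$, the inner product of the left side with $g$ is

$$
\langle\nabla_i\Gamma_t^2\ell,\nabla_jg\rangle=r_i\langle\nabla_i\Gamma_t\ell,\Gamma_t\nabla_jg\rangle=\frac{r_i}{r_j}\langle\nabla_i\Gamma_t\ell,\nabla_j\Gamma_tg\rangle .
$$

Put $M_{ij}=t^{-1}E\{g(\hat A_t-A_t)_{ij}\}$. The last two displays show that

$$
\langle D_i\ell,D_jg\rangle=(r_i/r_j)M_{ij},
$$

and this extends to all $g\in L^2$ by continuity. Since $M$ and $\tilde B$ are symmetric,

$$
\sum_{i,j}\tilde B_{ij}\langle D_i\ell,D_jg\rangle=\frac12\sum_{i,j}\tilde B_{ij}\Big(\frac{r_i}{r_j}+\frac{r_j}{r_i}\Big)M_{ij}=\sum_{i,j}B_{ij}M_{ij}.
$$

This proves (S.3). Taking $g=1$ gives $E\hat A_t=A_t$.

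*Step 3: the size of $W$.* The function $\ell$ is even in each row. Hence $D_i\ell$ is odd in row $i$ and even in the others, so $D_1\ell,\dots,D_m\ell$ are orthogonal. Put $\beta_i=\sum_jB_{ij}^2$, and relabel the rows so that $\beta_1\ge\dots\ge\beta_m$. By Lemma S.1(a),

$$
\int_0^\infty\sum_j\|W_j\|^2dt\le\sum_{\nu\ne0}\|\ell_\nu\|^2\sum_i\beta_i\pi_i(\nu)\le\sum_{\nu\neq0}\|\ell_\nu\|^2\beta_{j(\nu)},
$$

where $j(\nu)$ is the first index $j$ with $\nu_j>0$. By (S.1),

$$
\sum_{\nu:\,j(\nu)\le j}\|\ell_\nu\|^2=E\operatorname{Var}(\ell\mid\xi_{j+1},\dots,\xi_m)=\sum_{i\le j}\psi'(k_i/2).
$$

The previous bound therefore equals $\sum_j\beta_j\psi'(k_j/2)$. The $\beta_j$ are the diagonal entries of $B^2$, so by Schur's theorem they are majorized by its eigenvalues $b_j^2$. Since $\psi'(k_j/2)$ decreases in $j$,

$$
\int_0^\infty\sum_j\|W_j\|^2dt\le V:=\sum_jb_j^2\,\psi'(k_j/2).\tag{S.4}
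$$

*Step 4: conclusion.* Let

$$
F=\operatorname{tr}\{B(\hat\Lambda-\log\Sigma)\},\qquad F_a=\int_{1/a}^a\operatorname{tr}\{B(\hat A_t-A_t)\}\,\frac{dt}t .
$$

By (S.3), (S.4), Lemma S.1(a) and Cauchy–Schwarz, $|E(gF_a)|^2\le V\operatorname{Var}g$ for all $g\in L^2$. Thus $EF_a=0$ and $EF_a^2\le V$.

By Step 1, $F_a\to F$ almost surely as $a\to\infty$. Being bounded in $L^2$, it also converges weakly. Hence $EF=0$, $EF^2\le V$, and

$$
E(gF)=\int_0^\infty\sum_j\langle W_j,D_jg\rangle\,dt\qquad(g\in L^2).\tag{S.5}
$$

∎

### Proof of Corollary 1

Because $F$ is a function of $\xi\xi^{\mathsf T}$, its part of Hermite degree at most two is its projection on the entries of $\xi\xi^{\mathsf T}-wI$. These entries span the scores. The covariance of an unbiased estimator with a score is the corresponding derivative of the estimand. The projection is therefore $\operatorname{tr}\{B\log'_\Sigma(S-\Sigma)\}$.

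Take $g=\operatorname{tr}(B\,\mathrm{Rem})$ in (S.5). It contains only degrees above two, so the degree-two part of $\ell$ can be deleted from $W_j$. That part is $\sum_j(|\xi_j|^2-w)/w$, and its $j$th term has variance $2/w$. Step 3 now applies with $\psi'(k_j/2)-2/w$ in place of $\psi'(k_j/2)$. ∎

### Proof of the lower bound in Theorem 1

For $\theta\in\mathbb R^m$, let $\mathsf Q_\theta$ be the joint law of independent variables $e^{\theta_j}\chi^2_{k_j}$, where $\chi_0^2=0$.

**Lemma S.2.** *Let $m,w\ge1$, let $\Theta\subset\mathbb R^m$ be compact, and let $\eta>0$. There are a fixed matrix $\Lambda_0$, random positive definite matrices $\Sigma_\theta$ and a Markov kernel $\mathsf K$ such that, for all $\theta\in\Theta$:*

*(a) $\|\log\Sigma_\theta-\Lambda_0-\operatorname{diag}(\theta)\|_F\le\eta$ almost surely;*

*(b) the marginal law of a window with covariance $\Sigma_\theta$ is within $\eta$ of $\mathsf K\mathsf Q_\theta$ in total variation.*

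*Proof.* Let $N$ be strictly upper triangular, with independent entries $N_{ji}\sim N(0,\rho_j^2)$. Generate rows in the order $j=m,\dots,1$ by

$$
X_j=\sum_{i>j}N_{ji}X_i+e^{\theta_j/2}\xi_j .
$$

Given $N$, this is a window with covariance $\Omega_\theta=(I-N)^{-1}\operatorname{diag}(e^{\theta_j})(I-N)^{-\mathsf T}$.

Let $V_j=\sum_{i>j}X_i^{\mathsf T}X_i$. Its kernel has dimension $k_j$ almost surely. Let $P_j$ be the projection on that kernel. Given the rows $i>j$, the row $X_j$ has law $N(0,\rho_j^2V_j+e^{\theta_j}I)$. As $\rho_j\to\infty$, its total variation distance from

$$
N(0,\rho_j^2V_j+e^{\theta_j}P_j)\tag{S.6}
$$

tends to zero. The convergence holds in expectation, uniformly on $\Theta$. Indeed, the positive eigenvalues of $V_j$ are bounded below by a positive random variable that depends neither on $\theta\in\Theta$ nor on $\rho_1,\dots,\rho_j$.

Choose $\rho_{m-1},\dots,\rho_1$ in turn, so that each expected distance is at most $\eta/(2m)$. Replacing all the conditional laws by (S.6) then changes the joint law by at most $\eta/2$.

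The modified rows can be generated from $\mathsf Q_\theta$ without knowing $\theta$. At step $j$, draw from $N(0,\rho_j^2V_j)$ and add a uniformly oriented vector in $\ker V_j$ of squared length $e^{\theta_j}\chi^2_{k_j}$.

Next condition $N$ on a bounded set of probability at least $1-\eta/2$. This changes the law of $X$ by at most $\eta/2$, and confines $\Omega_\theta$ to a compact set. Put $\Sigma_\theta=H_\epsilon\Omega_\theta H_\epsilon$ and $\Lambda_0=2\log H_\epsilon$. Lemma 1 gives (a) for small $\epsilon$. Multiplying the generated window by $H_\epsilon$ gives (b). ∎

By rotating the data, assume that $B=\operatorname{diag}(b)$. Suppose that $T$ has worst-case risk $\mathcal M<\infty$. Apply Lemma S.2 with $\Theta=[-a,a]^m$, and truncate $T-\operatorname{tr}(B\Lambda_0)$ at $\pm a\|b\|_1$. Composing with $\mathsf K$ gives a randomized estimator of $b^{\mathsf T}\theta$ under $\mathsf Q_\theta$. Its risk on $\Theta$ is at most

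$$
(\sqrt{\mathcal M}+\eta\|B\|_F)^2+4a^2\|b\|_1^2\,\eta .
$$

Letting $\eta\to0$ shows that $\mathcal M$ is at least the Bayes risk for the uniform prior on $\Theta$. The coordinates are independent, so

$$
\mathcal M\ge\sum_jb_j^2\,E\operatorname{Var}(\theta_j\mid e^{\theta_j}\chi^2_{k_j}).
$$

If $w<m$, then $k_1=0$ and the first term is $b_1^2a^2/3$. Since $a$ is arbitrary, this contradicts $\mathcal M<\infty$.

If $w\ge m$, put $\zeta_j=\theta_j+\log\chi^2_{k_j}$. Given $\zeta_j$, the variable $\zeta_j-\theta_j$ has the law of $\log\chi^2_{k_j}$ conditioned on $[\zeta_j-a,\zeta_j+a]$. As $a\to\infty$, we have $a-|\zeta_j|\to\infty$ in probability. Fatou's lemma gives $\mathcal M\ge\sum_jb_j^2\psi'(k_j/2)$. Together with the upper bound, this proves Theorem 1. ∎

### Proof of Theorem 2

We first need a pointwise bound on the gradient.

**Lemma S.3.** *For nonzero $u\in\mathbb R^m$, let $q_u(\xi)=k\,u^{\mathsf T}(\xi\xi^{\mathsf T})^{-1}u/|u|^2$, which has the law of $k/\chi_k^2$. For $\alpha\in\{0,1/4\}$,*

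$$
\Big|\sum_i\frac{u_i}{r_i}\nabla_i\Gamma_t\ell\Big|^2\le\frac{24}k\Big(\sum_i\frac{u_i^2}{z_i}\Big)^{1-\alpha}|u|^{2\alpha}\,\Gamma_t(q_u^\alpha).
$$

*Proof.* For $y\in\mathbb R^k$ and standard Gaussian $\gamma\in\mathbb R^k$, let $\Phi_s(y)=E\log|y+s\gamma|^2$. The Poisson mixture form of the noncentral chi-square law gives $\Phi_1(y)=\log2+E\psi(k/2+\Pi)$, where $\Pi$ is Poisson with mean $|y|^2/2$. Since $\psi(a+1)-\psi(a)=1/a$,

$$
\nabla\Phi_1(y)=y\,E(k/2+\Pi)^{-1}.
$$

The expectation is at most $2/k$. It is also at most $2E(1+\Pi)^{-1}\le4/|y|^2$. Thus $|\nabla\Phi_1|^2\le\min(8/k,\,16/|y|^2)$. Scaling and Jensen's inequality give

$$
|\nabla\Phi_s(y)|^2\le\frac{24}{|y|^2+ks^2}\le\frac{24}k\,s^{-2(1-\alpha)}\,E\Big(\frac k{|y+s\gamma|^2}\Big)^{\alpha}.\tag{S.7}
$$

By homogeneity, assume that $|u|=1$, and put $s^{-2}=\sum_iu_i^2/z_i$. Let $Y=R\xi+(I-R^2)^{1/2}Z$. The vector to be bounded is the gradient at zero of $a\mapsto E\{\ell(Y+ua^{\mathsf T})\mid\xi\}$, for $a\in\mathbb R^w$.

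The matrix $I-R^2-s^2uu^{\mathsf T}$ is positive semidefinite. We may therefore write $Y=Y'+su\tilde\gamma^{\mathsf T}$, where $\tilde\gamma\sim N(0,I_w)$ is independent of $(\xi,Y')$.

Let $P$ be the projection on the orthogonal complement of $\{Y^{\mathsf T}u':u'\perp u\}$. It has rank $k$ almost surely, and $|PY^{\mathsf T}u|^2=k/q_u(Y)$. Both $P$ and $\ell(Y)-\log|PY^{\mathsf T}u|^2$ are unchanged when a matrix $ua^{\mathsf T}$ is added to $Y$. Conditionally on $Y'$, the gradient is thus $\nabla\Phi_s(PY'^{\mathsf T}u)$, computed in the range of $P$. Apply (S.7), and average over $Y'$ using Jensen's inequality. ∎

Assume that $\|B\|_F=1$. Let $\mathcal E$ be an event of probability $e^{-x}<1$, and put $g=e^x1_{\mathcal E}$. By (S.5), Cauchy–Schwarz with weight $\Gamma_tg$, and Lemma S.1(b),

$$
E(F\mid\mathcal E)\le\sqrt{2x\mathcal V},\qquad\mathcal V=\int_0^\infty\sum_jE\big(\Gamma_tg\,|W_j|^2\big)\,dt.\tag{S.8}
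$$

The vector $W_j$ has the form in Lemma S.3, with $u_i=\tilde B_{ij}\sqrt{z_i'}$. In particular, $u_i^2\le B_{ij}^2z_i'$.

Put $\eta=e^{-4x/k}$, and partition $(0,1)$ into $\mathcal I_0=(\eta,1)$ and $\mathcal I_l=(2^{-l}\eta,2^{1-l}\eta]$ for $l\ge1$. At each $t$, split the sum defining $W_j$ according to the interval that contains $z_i(t)$. Let $\mathcal V_l$ be the value of $\mathcal V$ for the $l$th piece. By Minkowski's inequality, $\sqrt{\mathcal V}\le\sum_l\sqrt{\mathcal V_l}$.

For $l=0$, take $\alpha=0$ in Lemma S.3. Since $E\Gamma_tg=1$,

$$
\mathcal V_0\le\frac{24}k\sum_{i,j}B_{ij}^2\int_\eta^1\frac{dz}z=\frac{96x}{k^2}.
$$

For $l\ge1$, take $\alpha=1/4$. Stirling's formula gives

$$
Eq_u^{k/4}=(k/2)^{k/4}\,\Gamma(k/4)/\Gamma(k/2)\le C^k .
$$

By Hölder's inequality and the contraction property,

$$
E\{\Gamma_tg\;\Gamma_t(q_u^{1/4})\}\le\|g\|_{L^{k/(k-1)}}\|q_u^{1/4}\|_{L^k}\le Ce^{x/k},
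$$

where the first norm is the supremum norm if $k=1$. The interval $\mathcal I_l$ has length $2^{-l}\eta$, so

$$
\mathcal V_l\le\frac Ck\,e^{x/k}\,(2^{-l}\eta)^{-3/4}\,2^{-l}\eta=\frac Ck\,2^{-l/4}.
$$

Substituting in (S.8), we find

$$
E(F\mid\mathcal E)\le C\big(\sqrt{x/k}+x/k\big)\qquad\text{whenever }\Pr(\mathcal E)=e^{-x}.
$$

If the event in Theorem 2 had probability $e^{-x'}$ with $x'<x$, this inequality at $x'$ would contradict the definition of that event. The case $x'=0$ is excluded because $EF=0$. ∎

### Proof of Theorem 3

Let $\|B\|_F=1$. Theorem 2 applies to both $B$ and $-B$, and $EF=0$. The equivalence between Bernstein tails and moment generating functions (Boucheron, Lugosi and Massart, 2013, Section 2.4) gives

$$
Ee^{sF}\le\exp(Cs^2/k)\qquad(|s|\le ck),
$$

uniformly in $\Sigma$.

Write $\bar G=G(x,h)-EG(x,h)$. Condition on the latent matrices, apply the last bound to each window, and then apply (5). Since $\psi'(k/2)\ge2/k$,

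$$
E\exp\{s\operatorname{tr}(B\bar G)\}\le\exp(Cvs^2/h)\qquad(|s|\le ckh).
$$

Use Chernoff's bound, the inequality $kv\ge2$, and a $1/2$-net of the unit sphere with at most $5^d$ points. This gives

$$
\Pr\Big(\max_x\|\bar G\|_F\ge\delta/2\Big)\le n\,5^d\exp\{-ch\min(\delta,\delta^2)/v\}\le1/n .
$$

Outside this event, every change point is listed, and every listed point is at distance less than $h$ from a change point. Listed points near the same change point are less than $2h$ apart. Those near different change points are more than $2h$ apart, because $L\ge4h$. The groups therefore correspond one-to-one to the change points. ∎

### Proof of Theorem 4

Write $\omega=\log(n/L)$.

*Upper bound in (i).* For $\|B\|_F=1$, Theorem 1 gives $EF^2\le\psi'(k/2)$, and Theorem 2 controls the higher moments. Hence, uniformly in $\Sigma$ and $B$,

$$
\log Ee^{sF}\le\tfrac12\psi'(k/2)s^2+O(|s|^3)\qquad(s\to0).
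$$

Conditioning as in the previous proof gives $\log E\exp\{s\operatorname{tr}(B\bar G)\}\le\{1+o(1)\}vs^2/h$ when $s/h\to0$. Taking $s=hy/(2v)$, we obtain

$$
\Pr\{\operatorname{tr}(B\bar G)>y\}\le\exp\big[-\{1+o(1)\}hy^2/(4v)\big]\qquad(y\to0).\tag{S.9}
$$

Fix a small $\gamma>0$. Put $q=\lceil\gamma L\rceil$, $h=L-q$ and $y^2=4(1+\gamma)v\omega/h$, so that $y\to0$. Reject if $\|G(x,h)\|_F>y/(1-\gamma)$ for some multiple $x$ of $q$.

There are at most $e^\omega/\gamma$ such points. Applying (S.9) on a fixed $\gamma$-net of the unit sphere shows that the level tends to zero.

Under $\mathcal H_1$, take the multiple $x$ of $q$ in $(\tau-q,\tau]$. There $\|EG(x,h)\|_F\ge(1-q/h)\delta$, while $\|\bar G\|_F=O_P(h^{-1/2})=o_P(y)$ uniformly. If $\gamma$ is small enough, the hypothesis gives $(1-q/h)\delta\ge(1+\gamma)y/(1-\gamma)$ for all large $n$. The power therefore tends to one.

*Lower bound in (i).* We first construct a hard scalar problem. Let $0<\sigma_0<\sigma$, let $\vartheta$ be uniform on $[-\sqrt3\sigma_0,\sqrt3\sigma_0]$, and put $\zeta=\vartheta+\log\chi_k^2$ with independent summands.

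The functions $\bar u(\zeta)=E\{u(\vartheta)\mid\zeta\}$, for bounded $u$, are dense in $L^2(\zeta)$. To see this, suppose that $g$ is orthogonal to all of them. Then $E\{g(\zeta)\mid\vartheta\}=0$ almost surely. The Laplace transform of $g(\log y)y^{k/2-1}$ thus vanishes on an interval, and so $g=0$.

Approximate $(\zeta-E\zeta)/\operatorname{Var}\zeta$ by such a function, and then center and rescale. We obtain a bounded $u$ with

$$
Eu=0,\qquad E(\vartheta u)=\operatorname{Cov}(\zeta,\bar u)=1,
$$

and with $\iota=E\bar u^2$ arbitrarily close to $1/\{\sigma_0^2+\psi'(k/2)\}$. Choose $\kappa<1$ larger than the limit superior in the theorem. Then fix $\sigma_0$ and $u$ so that $\kappa v\iota<1$.

For small $|s|$, let $\mathsf P_s$ have density $1+su$ with respect to the uniform law. It has mean $s$, and the corresponding likelihood ratio for $\zeta$ is $1+s\bar u(\zeta)$.

The centered law $\mathsf P_s$ is subgaussian with a parameter that tends to $\sigma_0$ as $s\to0$. Indeed, the function $2a^{-2}\log E_se^{a(\vartheta-s)}$ extends continuously to $a=0$ and is jointly continuous in $(s,a)$. It tends to zero as $|a|\to\infty$, uniformly in $s$, because $\vartheta$ is bounded. At $s=0$ its supremum is $\sigma_0^2$, since $\sinh(x)/x\le e^{x^2/6}$.

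Now take $s^2=\kappa v\omega/L$, so that $s\to0$ and eventually $2s>\delta$. Form $K=\lfloor n/(2L)\rfloor$ disjoint blocks of length $2L$. Under the null, all $\vartheta_i$ are independent with law $\mathsf P_0$. Under the $b$th alternative, use $\mathsf P_s$ on the first half of block $b$ and $\mathsf P_{-s}$ on its second half.

Let $\mathcal L_b$ be the likelihood ratio of $(\zeta_1,\dots,\zeta_n)$. Since $\bar u$ is bounded, Taylor expansion shows that, under the $b$th alternative,

$$
E\log\mathcal L_b=\{1+o(1)\}Ls^2\iota=\{\kappa v\iota+o(1)\}\log K,\qquad\operatorname{Var}\log\mathcal L_b=O(\log K).
$$

Fix $\kappa'\in(\kappa v\iota,1)$, and put $\tilde{\mathcal L}_b=\mathcal L_b1\{\mathcal L_b\le K^{\kappa'}\}$. Chebyshev's inequality under the alternative gives $E_0\tilde{\mathcal L}_b\to1$. Independence of the blocks gives

$$
\operatorname{Var}_0\Big(K^{-1}\sum_b\tilde{\mathcal L}_b\Big)\le K^{\kappa'-1}\to0 .
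$$

Hence $K^{-1}\sum_b\mathcal L_b\to1$ in $L^1$. The total variation distance between the null and the uniform mixture of alternatives therefore tends to zero.

It remains to embed this problem in the matrix model. Apply Lemma S.2 independently in each window, with $\theta=(\vartheta_i,0,\dots,0)$. Choose $\eta$ so that $n\eta\to0$ and $2s-2\eta\ge\delta$, and define $\log\mu_i=E\log\Sigma_i$.

The mean is constant wherever the law of $\vartheta_i$ is constant. Under each alternative, it jumps by at least $2s-2\eta$ at the center of the block. The error $e_i$ is the sum of a centered scalar term and a centered remainder. By Lemma S.2(a) and Hoeffding's lemma, the remainder is subgaussian with parameter $\eta$. Subgaussian parameters are subadditive and the windows are independent, so (5) holds for large $n$.

These laws thus belong to $\mathcal H_0$ and $\mathcal H_1$, respectively. By Lemma S.2(b), each is within $n\eta$ of the image of its scalar counterpart under one common Markov kernel. Hence $\mathcal R_n\to1$.

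*Part (ii).* Here $k_1=0$, so $\mathsf Q_\theta$ does not depend on $\theta_1$. Apply Lemma S.2 independently in each window, with $\eta\le\min(\sigma,\delta/2)$. Under the null, take $\theta=0$ throughout. Under the alternative, switch to $\theta=(2\delta,0,\dots,0)$ after window $L$.

As above, the two laws belong to $\mathcal H_0$ and $\mathcal H_1$. Their total variation distance is at most $2n\eta$, so $\mathcal R_n\ge1-2n\eta$. Letting $\eta\to0$ completes the proof. ∎
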